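# Exactly Congruent Potentials Can Collapse the Wasserstein-2 Barycenter

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex potentials are called congruent if their conjugates average to $\|y\|^2/2$ everywhere. Minimizing multiple correlation over such potentials is the starting point of a non-minimax approach to Wasserstein-2 barycenters. We ask what this problem returns when it is solved exactly. For two inputs, both pushforward measures equal the barycenter. For $N\ge3$ inputs, we prove that the variances of the $N$ pushforwards add up to at least the variance of the barycenter, and that this is sharp. There are Gaussian mixtures for which every pushforward keeps only about $1/N$ of the barycenter's variance and is essentially a shrunken copy of its own input. We also show that the optimal value can overestimate the true one by an unbounded factor. For discrete inputs, the worst factor lies between the logarithm of the input size and its square.

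## 1 Introduction

Wasserstein barycenters are used to interpolate shapes (Solomon et al., 2015) and to merge subset posteriors (Srivastava et al., 2018). In high dimensions, it is convenient to represent a barycenter through the maps that transport the inputs to it.

Korotin et al. (2021) look for these maps among gradients of *congruent* convex potentials. They state that the optimal potentials can be recovered by minimizing *multiple correlation* under the congruence constraint (their problem (8)). Since the constraint is hard to enforce, they replace it with a penalty. This suggests that an architecture that enforced congruence exactly would be the ideal version of their method.

In this paper, we study that ideal version and show that it can fail badly. Our main result (Theorem 4.2) determines exactly how much of the barycenter's variance its solutions can lose. Our second result (Theorem 4.3) shows that its optimal value is not correct even up to a constant factor. The one-sided penalty of Korotin et al. (2021) has neither defect, so the relaxation is what makes their method correct.

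## 2 Preliminaries

We write $q(y)=\|y\|^2/2$, and $\overline\psi$ for the convex conjugate of $\psi$. Potentials are proper, convex and lower semicontinuous. All measures have finite second moments, and $\operatorname{Var}$ is the trace of the covariance.

**Wasserstein-2 barycenter.** Let $\mathbb W_2^2$ be the optimal transport cost for $q(x-y)$. Given $\mathbb P_1,\dots,\mathbb P_N$ on $\mathbb R^D$ and weights $\alpha_n>0$ with sum one, a barycenter $\overline{\mathbb P}$ minimizes $\sum_n\alpha_n\mathbb W_2^2(\mathbb P_n,\cdot)$. It is the law of $\sum_n\alpha_nX_n$ under a coupling that attains

$$M=\max_{X_n\sim\mathbb P_n}\mathbb E\,q\Big(\sum_n\alpha_nX_n\Big)=\int q\,d\overline{\mathbb P},\tag{1}$$

and it is unique for absolutely continuous inputs (Agueh & Carlier, 2011). Following Korotin et al. (2021), we score an estimate $\mathbb Q$ by

$$\mathrm{UVP}(\mathbb Q)=100\,\frac{\mathbb W_2^2(\mathbb Q,\overline{\mathbb P})}{\frac12\operatorname{Var}(\overline{\mathbb P})}\%.$$

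A point mass at the mean scores $100\%$.

**Congruent potentials.** Put $\mathrm{MultiCorr}(\{\psi_n\})=\sum_n\alpha_n\int\psi_n\,d\mathbb P_n$. By multi-marginal duality (Kellerer, 1984), $M$ is its infimum subject to $\sum_n\alpha_n\psi_n(x_n)\ge q(\sum_n\alpha_nx_n)$. After conjugation, this reads

$$M=\inf\Big\{\mathrm{MultiCorr}(\{\psi_n\}):\ \sum_n\alpha_n\overline{\psi_n}\le q\Big\}.\tag{2}$$

The potentials are **congruent** if equality holds on all of $\mathbb R^D$. The **congruent problem** is

$$M_c=\inf\Big\{\mathrm{MultiCorr}(\{\psi_n\}):\ \sum_n\alpha_n\overline{\psi_n}=q\Big\}\ \ge\ M.\tag{3}$$

## 3 Related Work

**Congruence in barycenter solvers.** Agueh & Carlier (2011) obtain optimal potentials that satisfy the inequality in (2) everywhere, with equality $\overline{\mathbb P}$-almost everywhere. Korotin et al. (2021) use equality everywhere. Korotin et al. (2022) state it under the assumption that $\overline{\mathbb P}$ has a positive density. Li et al. (2020) and Kolesov et al. (2024) impose a zero-sum condition on potentials without requiring convexity, so our counterexamples do not concern their methods.

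**Decompositions of the quadratic.** Congruence for $N=2$ is the decomposition of Moreau (1965). Bołbotowski & Bouchitté (2024) relate a similar problem for two measures to common upper bounds in convex order. For $N\ge3$, Bartz et al. (2021) asked whether every multi-conjugate tuple of convex functions decomposes the quadratic.

The work closest to ours is that of Lim (2023), who proved that the answer is yes on the line and gave a counterexample in the plane. His counterexample concerns one particular tuple. It does not determine the value or the solutions of (3), which optimizes over all congruent tuples.

**Borrowed techniques.** The tree instance in Theorem 4.3 adapts the group Steiner tree construction of Halperin et al. (2007). Its analysis is a variant of the capacity bound of Lyons (1992). Lemma B.2 follows the idea of the weak-type factorization of Nikishin (1970). Smoothing a maximum by an $\ell_\kappa$ norm with logarithmic $\kappa$ is standard.

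## 4 Results

### 4.1 Bounding the Congruent Problem from Below

An equality, unlike an inequality, can be integrated against a signed measure. Write $\mathbb Q\preceq\sigma$ if $\int f\,d\mathbb Q\le\int f\,d\sigma$ for every convex $f:\mathbb R^D\to\mathbb R$.

**Lemma 4.1.** *Let $\sigma$ be a finitely supported signed measure, and let $\mathbb Q_n\preceq\sigma$ be finitely supported probability measures. For any couplings of $X_n\sim\mathbb P_n$ with $Z_n\sim\mathbb Q_n$,*

$$M_c\ge\sum_n\alpha_n\mathbb E\langle X_n,Z_n\rangle-\int q\,d\sigma.$$

Indeed, the Fenchel–Young inequality gives $\mathbb E\psi_n(X_n)\ge\mathbb E\langle X_n,Z_n\rangle-\int\overline{\psi_n}\,d\sigma$. Summing with weights $\alpha_n$ and using congruence proves the lemma. If $\sigma\ge0$, the same argument applies to (2). Our constructions therefore use negative atoms.

### 4.2 Recovering the Barycenter

For absolutely continuous inputs, problem (3) has a minimizer, and all minimizers have the same gradients $\mathbb P_n$-almost everywhere (Lemma B.1). Its outputs $\nabla\psi_n\sharp\mathbb P_n$ are thus well defined. Let

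$$\rho_n=\frac{\operatorname{Var}(\nabla\psi_n\sharp\mathbb P_n)}{\operatorname{Var}(\overline{\mathbb P})}.$$

A correct method would give $\rho_n=1$ for every $n$.

**Theorem 4.2.** *Fix any positive weights $\alpha_1,\dots,\alpha_N$ with sum one.*

*(i) For all absolutely continuous inputs, $\rho_1+\dots+\rho_N\ge1$.*

*(ii) Let $N\ge3$ and $\eta>0$, and let $s_1,\dots,s_N\ge0$ have sum one. There are finite mixtures of isotropic Gaussians $\mathbb P_1,\dots,\mathbb P_N$ on $\mathbb R^{8N}$ such that every minimizer of (3) satisfies, for all $n$,*

$$|\rho_n-s_n|\le\eta,\qquad \mathrm{UVP}(\nabla\psi_n\sharp\mathbb P_n)\ge100(1-s_n-\eta)\%,$$

$$\int\|\nabla\psi_n(x)-\alpha_nx\|^2\,d\mathbb P_n(x)\le\eta\operatorname{Var}(\overline{\mathbb P}).$$

The inputs are constructed in Appendix A.1, and the proof is in Appendix B.2. In particular, the infimum over all dimensions and inputs is

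$$\inf\ \max_n\rho_n=\frac1N\qquad(N\ge3).$$

With three inputs, all three outputs can have UVP above $66\%$. As $N$ grows, all outputs can be almost as bad as a point mass. The last inequality of the theorem describes the failure. The true map sends $X_n$ to $\sum_k\alpha_kX_k$, whereas the congruent solution keeps only the term $\alpha_nX_n$.

The condition $N\ge3$ is necessary. If $\varphi$ is the Brenier potential from $\mathbb P_1$ to $\mathbb P_2$, then $\alpha_1q+\alpha_2\varphi$ and $\alpha_2q+\alpha_1\overline\varphi$ attain $M$. They are congruent by Moreau's decomposition, and their gradients push the inputs to $\overline{\mathbb P}$.

### 4.3 Estimating the Optimal Value

For centered inputs, $M=\frac12\operatorname{Var}(\overline{\mathbb P})$. One might hope that $M_c$ still estimates this variance up to a universal factor. It does not.

**Theorem 4.3.** *(i) For each integer $H\ge1$, there are $N=15\cdot5^H$ centered inputs with equal weights, in dimension $D<2\cdot3^H$, each uniform on $4^H$ points, such that*

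$$M_c\ge\frac H{256}\,M.$$

*The inequality persists after convolving the inputs with a sufficiently narrow Gaussian.*

*(ii) For all centered inputs and all weights, $M_c\le80\sqrt N\,M$. If $N\ge2$ and each input is supported on at most $m\ge2$ points, then*

$$M_c\le C\log m\,\log N\cdot M,$$

*where $C$ is universal.*

The proof is in Appendices B.3 and B.4. For instances with at most $S$ atoms in total, the worst ratio $M_c/M$ is therefore between constant multiples of $\log S$ and $\log^2S$. We do not determine the exponent. For general inputs, we also leave open where the worst ratio lies between $\log N$ and $\sqrt N$.

### 4.4 Practical Aspects

Korotin et al. (2021) train with the penalty $\tau\int[\sum_n\alpha_n\overline{\psi_n}-q]_+\,d\widehat{\mathbb P}$, which vanishes on all potentials feasible in (2). For an optimal coupling in (1) and $Y=\sum_n\alpha_nX_n$,

$$\mathrm{MultiCorr}+\int\Big(\sum_n\alpha_n\overline{\psi_n}-q\Big)d\overline{\mathbb P}=M+\sum_n\alpha_n\mathbb E\big[\psi_n(X_n)+\overline{\psi_n}(Y)-\langle X_n,Y\rangle\big].$$

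Under their assumption $\tau\widehat{\mathbb P}\ge\overline{\mathbb P}$, the penalized problem thus has value $M$, and its minimizers give the true maps. Our results show that replacing the penalty with exact congruence forfeits this guarantee.

These are worst-case results. The mixtures in Theorem 4.2 are close to singular, and we make no claim about typical data.

## References

M. Agueh and G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 2011.

S. Bartz, H. H. Bauschke, H. M. Phan, and X. Wang. Multi-marginal maximal monotonicity and convex analysis. *Math. Program.*, 2021. arXiv:1901.03777.

K. Bołbotowski and G. Bouchitté. Kantorovich–Rubinstein duality theory for the Hessian. arXiv:2412.00516, 2024.

E. Halperin, G. Kortsarz, R. Krauthgamer, A. Srinivasan, and N. Wang. Integrality ratio for group Steiner trees and directed Steiner trees. *SIAM J. Comput.*, 2007.

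H. G. Kellerer. Duality theorems for marginal problems. *Z. Wahrsch. Verw. Gebiete*, 1984.

A. Kolesov et al. Estimating barycenters of distributions with neural optimal transport. *ICML*, 2024. arXiv:2402.03828.

A. Korotin, L. Li, J. Solomon, and E. Burnaev. Continuous Wasserstein-2 barycenter estimation without minimax optimization. *ICLR*, 2021. arXiv:2102.01752.

A. Korotin, V. Egiazarian, L. Li, and E. Burnaev. Wasserstein iterative networks for barycenter estimation. *NeurIPS*, 2022. arXiv:2201.12245.

L. Li, A. Genevay, M. Yurochkin, and J. Solomon. Continuous regularized Wasserstein barycenters. *NeurIPS*, 2020.

T. Lim. Maximal monotonicity and cyclic involutivity of multi-conjugate convex functions. arXiv:2207.04830, 2023 version.

R. Lyons. Random walks, capacity and percolation on trees. *Ann. Probab.*, 1992.

J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 1965.

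E. M. Nikishin. Resonance theorems and superlinear operators. *Russian Math. Surveys*, 1970.

J. Solomon et al. Convolutional Wasserstein distances. *ACM Trans. Graph.*, 2015.

S. Srivastava, C. Li, and D. B. Dunson. Scalable Bayes via barycenter in Wasserstein space. *JMLR*, 2018.

## A The Constructions

### A.1 The Collapsing Instance

Fix $N\ge3$, positive shares $s_k$ with sum one, and parameters $p\in(0,1)$ and $\delta,\varepsilon>0$. Put $r=1-p$.

Split $\mathbb R^{8N}$ into $N$ orthogonal blocks. Block $k$ has an orthogonal basis $e_t,e_\lambda,e_a,e_b,e_c,e_{c'},e_d,e_{d'}$. The first vector has $\|e_t\|^2=(4-p)Ns_k/p$. The other seven, called markers, have length $\delta$. The letters $t,\lambda,a,\dots$ denote coordinates in this basis.

In block $k$, index $k$ has role I, index $k+1$ (mod $N$) has role II, and all other indices have role III. Each role sees some of the coordinates:

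| Role | Sees | Does not see |
|---|---|---|
| I | $\lambda,t,a,b,c,d$ | $c',d'$ |
| II | $\lambda,b,c,c',d'$ | $t,a,d$ |
| III | $\lambda,a,c',d,d'$ | $t,b,c$ |

Write $[x]$ for the unit mass at $x$, and $[x\pm e]=\frac12([x+e]+[x-e])$. In each block, define four measures of total mass $4-p$:

$$\begin{aligned}
\nu&=p[\pm e_t]+r[e_a]+r[e_b]+[re_a\pm e_c]+[re_a\pm e_{c'}]-[re_a]\\
&\qquad+[re_b\pm e_d]+[re_b\pm e_{d'}]-[re_b],\\
\nu_{\rm I}&=p[\pm e_t]+r[e_a]+r[e_b]+[re_a\pm e_c]+[re_b\pm e_d],\\
\nu_{\rm II}&=r[e_b]+[re_a\pm e_c]+[re_a\pm e_{c'}]+[re_b\pm e_{d'}],\\
\nu_{\rm III}&=r[e_a]+[re_b\pm e_d]+[re_b\pm e_{d'}]+[re_a\pm e_{c'}].
\end{aligned}$$

The last three are obtained from $\nu$ by contracting positive pieces to their means:

- For I, contract $[re_a\pm e_{c'}]$ and $[re_b\pm e_{d'}]$.
- For II, contract $p[\pm e_t]$, then $p[0]+r[e_a]$, and also $[re_b\pm e_d]$.
- For III, contract $p[\pm e_t]$, then $p[0]+r[e_b]$, and also $[re_a\pm e_c]$.

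Each contraction is along a coordinate that the role does not see.

Translate the measures of each block by that block's $e_\lambda$, and divide them by $(4-p)N$. Let $\sigma$ be the sum of the resulting copies of $\nu$. Let $\mathbb Q_n$ be the sum, over blocks, of the measure for the role of $n$. It is a probability measure that gives mass $1/N$ to each block.

Let $\Pi_n$ be the orthogonal projection onto the coordinates seen by $n$. By Jensen's inequality and the directions of the contractions,

$$\mathbb Q_n\preceq\sigma,\qquad\Pi_n\sharp\mathbb Q_n=\Pi_n\sharp\sigma.\tag{4}$$

Put $\Lambda_n=(\sum_k\Pi_k)^{-1}\Pi_n$. These operators are diagonal, sum to the identity, and satisfy $\Lambda_n\ge\Pi_n/N$. The input $\mathbb P_n$ is the law of $X_n$, where

$$\alpha_nX_n=\Lambda_nZ_n+\varepsilon G_n,\tag{5}$$

$Z_n\sim\mathbb Q_n$, and $G_n$ is an independent standard Gaussian vector.

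### A.2 The Tree Instance

Take the rooted ternary tree of depth $H$, and write $|v|$ for the depth of a vertex. Assign orthonormal vectors $e_v$ to the non-root vertices, so that $D<\frac32\,3^H$. A *binary subtree* contains the root and exactly two children of each of its vertices of depth less than $H$.

Given a binary subtree $\omega$, draw a uniform root-to-leaf path $v_1,\dots,v_H$ in it, and independent uniform signs $\epsilon_j$. Set

$$X_\omega=\sum_{j=1}^H\epsilon_j(3/2)^{j/2}e_{v_j},\qquad Z_\omega=\sum_{j=1}^H\epsilon_j(2/3)^{j/2}e_{v_j}.$$

The inputs are the laws of $X_{\omega_1},\dots,X_{\omega_N}$, for subtrees chosen in Appendix B.3. Each is centered and uniform on $4^H$ points.

## B Proofs

We absorb the weights by writing $\xi_n=\alpha_nX_n$ and $u_n=\alpha_n\overline{\psi_n}$. Multiple correlation becomes

$$J(u)=\sum_n\mathbb E\,\overline{u_n}(\xi_n),$$

and congruence becomes $\sum_nu_n=q$. For a congruent tuple, both $u_n$ and $q-u_n$ are convex, so $\nabla u_n$ exists and is 1-Lipschitz.

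For absolutely continuous inputs and $J(u)<\infty$, put $Y_n=\nabla\overline{u_n}(\xi_n)=\nabla\psi_n(X_n)$. Then $\xi_n=\nabla u_n(Y_n)$.

### B.1 Optimality Conditions

**Lemma B.1.** *Let the inputs be absolutely continuous. Then (3) has a minimizer $u$, the vectors $Y_n$ do not depend on its choice, and*

$$\sum_n\mathbb E\|Y_n\|^2\le4N^2\sum_n\mathbb E\|\xi_n\|^2.\tag{6}$$

*For every congruent tuple $w$,*

$$\sum_n\mathbb E\,w_n(Y_n)\le\sum_n\mathbb E\,u_n(Y_n)=\sum_n\mathbb E\langle\xi_n,Y_n\rangle-M_c.\tag{7}$$

*Proof.* Adding constants with sum zero, we may assume $u_n(0)=0$. Then $\overline{u_n}(x)\ge q(x-\nabla u_n(0))\ge0$, so $\nabla u_n(0)$ is bounded along a minimizing sequence. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a congruent tuple. The conjugate of the limit is at most the lower limit of the conjugates. Fatou's lemma shows that the limit is a minimizer.

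Let $u$ be any minimizer. First suppose that $J(w)<\infty$, and put $u^\tau=(1-\tau)u+\tau w$. Almost surely, $\xi_n$ is an interior point of the domain of $\overline{u_n}$ and a point of differentiability. Hence $u_n-\langle\xi_n,\cdot\rangle$ grows at least linearly and has the unique minimizer $Y_n$.

Since $w_n$ has an affine minorant, minimizers $Y_n^\tau$ of $u_n^\tau-\langle\xi_n,\cdot\rangle$ exist and stay bounded for small $\tau$. They therefore converge to $Y_n$. Moreover,

$$(u_n-w_n)(Y_n)\le\frac{\overline{u_n^\tau}(\xi_n)-\overline{u_n}(\xi_n)}\tau\le(u_n-w_n)(Y_n^\tau).$$

By convexity, the quotient is also at most the integrable variable $\overline{w_n}(\xi_n)-\overline{u_n}(\xi_n)$. Minimality of $u$ and the reverse Fatou lemma give

$$\sum_n\mathbb E\,(w_n-u_n)(Y_n)\le0.$$

For $w_n=q/N$, we have $(w_n-u_n)(Y_n)\ge\|Y_n\|^2/(4N)-N\|\xi_n\|^2+\overline{u_n}(\xi_n)$. As $M_c\ge0$, this proves (6).

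For an arbitrary congruent $w$, the tuple $(1-\theta)w_n+\theta q/N$ is strongly convex and so has finite $J$. Letting $\theta\to0$ proves (7).

Finally, if $w$ is another minimizer, (7) forces the nonnegative variables $\overline{w_n}(\xi_n)+w_n(Y_n)-\langle\xi_n,Y_n\rangle$ to vanish. Thus $Y_n=\nabla\overline{w_n}(\xi_n)$. ∎

### B.2 Proof of Theorem 4.2

**Part (i).** Apply (7) to $w_n=u_n\pm\langle\beta_n,\cdot\rangle$, where $\sum_n\beta_n=0$. It follows that all $Y_n$ have the same mean $\mu$. Since $\nabla u_n$ is 1-Lipschitz,

$$\overline{u_n}(\xi_n)=\langle\xi_n,Y_n\rangle-u_n(Y_n)\le\langle\xi_n,\mu\rangle-u_n(\mu)+q(Y_n-\mu).$$

Let $\bar\mu=\sum_n\mathbb E\xi_n$, the mean of $\overline{\mathbb P}$. Summing and taking expectations gives

$$q(\bar\mu)+\tfrac12\operatorname{Var}(\overline{\mathbb P})=M\le M_c\le\langle\bar\mu,\mu\rangle-q(\mu)+\tfrac12\sum_n\operatorname{Var}(Y_n).$$

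Since $\langle\bar\mu,\mu\rangle-q(\mu)\le q(\bar\mu)$, part (i) follows.

**Part (ii).** By approximation, we may assume that all $s_n>0$. Take the instance of Appendix A.1. In Steps 1 and 2, we fix $p$ and $\delta$ and let $\varepsilon\to0$.

*Step 1: constraints on the outputs.* The functions $u_n^0(y)=\frac12\langle y,\Lambda_ny\rangle$ are congruent. Each depends only on $\Pi_ny$, so (4) gives $\int q\,d\sigma=\sum_n\mathbb E\,u_n^0(Z_n)$. By Lemma 4.1,

$$M_c\ge\sum_n\mathbb E\big[\langle\Lambda_nZ_n,Z_n\rangle-u_n^0(Z_n)\big].$$

Insert this and (5) into (7). For every congruent $w$,

$$\sum_n\mathbb E\big[w_n(Y_n)-u_n^0(Z_n)-\langle\Lambda_nZ_n,Y_n-Z_n\rangle\big]\le\varepsilon\sum_n\mathbb E\langle G_n,Y_n\rangle=O(\varepsilon),\tag{8}$$

where the last estimate uses (6).

For $w=u^0$, the bracket equals $u_n^0(Y_n-Z_n)$. Therefore

$$\Pi_n(Y_n-Z_n)\to0\quad\text{in }L^2.\tag{9}$$

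Next, let $C_k$ be the convex hull of $\Pi_k(\operatorname{supp}\mathbb Q_k)$, and put

$$\chi_k(y)=\frac1{2N}\operatorname{dist}^2(\Pi_ky,C_k).$$

This function is convex and differentiable. The difference $u_k^0-\chi_k$ is also convex, because $\Lambda_k\ge\Pi_k/N$ and $q-\frac12\operatorname{dist}^2(\cdot,C_k)$ is a supremum of affine functions. Hence

$$w_n=u_n^0-\chi_n+\frac1N\sum_k\chi_k$$

is a congruent tuple. At $Z_n$, the convex function $u_n^0-\chi_n$ has value $u_n^0(Z_n)$ and gradient $\Lambda_nZ_n$. The bracket in (8) is thus at least $\frac1N\sum_k\chi_k(Y_n)$. We conclude that

$$\operatorname{dist}(\Pi_kY_n,C_k)\to0\quad\text{in }L^2,\qquad\text{for all }k,n.\tag{10}$$

We use (10) as follows. Suppose that $h$ is convex and Lipschitz, depends only on coordinates seen by $k$, and is nonpositive on $\operatorname{supp}\mathbb Q_k$. Then $h(Y_n)_+\to0$ in $L^2$ for **every** $n$.

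*Step 2: the unseen long coordinates are small.* Fix a block $k$. The following inequalities in its coordinates hold on the support of the $\mathbb Q$-measure of any index with the stated role:

$$\text{I: }\ |t|+\max(a,b,|c|,|d|)\le\lambda,\qquad\text{II: }\ r|d'|\le b,\qquad\text{III: }\ r|c'|\le a.$$

For atoms in block $k$, where $\lambda=1$, this is read off from $\nu_{\rm I},\nu_{\rm II},\nu_{\rm III}$. For all other atoms, these coordinates vanish. Each inequality is convex and involves only coordinates seen by its role. By Step 1, every $Y_n$ satisfies all three up to errors that vanish in $L^2$.

Suppose that $n$ has role II in block $k$. Inequalities I and III give, at the point $Y_n$,

$$|t|\le\lambda-\max(b,|c|,r|c'|)+o_{L^2}(1).$$

Index $n$ sees every coordinate on the right, so by (9) we may evaluate the right side at $Z_n$. On each atom of $\nu_{\rm II}$, the maximum is at least $r$. Thus

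$$|t(Y_n)|\le p\,\lambda(Z_n)+o_{L^2}(1).$$

For role III, the same bound follows from inequalities I and II, using $\max(a,|d|,r|d'|)$. Since $\mathbb E\,\lambda(Z_n)^2=1/N$, we obtain, in block $k$ and for every $n\ne k$,

$$\limsup_{\varepsilon\to0}\mathbb E\|t(Y_n)e_t\|^2\le\frac{p^2}N\|e_t\|^2\le4ps_k.\tag{11}$$

*Step 3: conclusion.* Let $T_n$ be the component of $Z_n$ along the vector $e_t$ of block $n$. It is centered, and $\mathbb E\|T_n\|^2=s_n$. By (9), the corresponding component of $Y_n$ converges to $T_n$.

Each marker is seen by some index $k$, and its coordinate has absolute value at most one on $C_k$. Hence (10) and (11) give

$$\limsup_{\varepsilon\to0}\mathbb E\|Y_n-T_n\|^2\le4p+7N\delta^2.$$

Only index $n$ sees the coordinate $t$ of block $n$, so (5) gives

$$\limsup_{\varepsilon\to0}\mathbb E\|\xi_n-T_n\|^2\le7N\delta^2.$$

Choose $p$ and $\delta$ small, and then $\varepsilon$ small. Both $Y_n$ and $\xi_n=\alpha_nX_n$ are then arbitrarily close to $T_n$ in $L^2$.

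Glue the variables $T_n$ to an optimal coupling in (1). The barycenter variable $\sum_n\xi_n$ is arbitrarily close in $L^2$ to $\sum_nT_n$. The $T_n$ lie on mutually orthogonal axes. Their sum therefore has variance one, and its mean squared distance to the axis of $T_n$ is $1-s_n$. Since $Y_n$ is close to $T_n$, all three claims follow. ∎

### B.3 Proof of Theorem 4.3(i)

*The congruent value.* For a vertex $v$ with root path $v_1,\dots,v_j=v$, let $\mu_v$ be the law of $\sum_{i\le j}\epsilon_i(2/3)^{i/2}e_{v_i}$. Let $v^-$ be the parent of $v$, let $\mu_{\rm root}=[0]$, and define

$$\sigma=[0]+\sum_{v\ne\rm root}2^{-|v|}(\mu_v-\mu_{v^-}).$$

The law of $Z_\omega$ is given by the same formula, with the sum restricted to $v\in\omega$. Each summand is nonnegative on convex functions, so this law is $\preceq\sigma$. Also,

$$\langle X_\omega,Z_\omega\rangle=H,\qquad\int q\,d\sigma=\frac12\sum_{j=1}^H3^j2^{-j}(2/3)^j=\frac H2.$$

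Lemma 4.1 gives $M_c\ge H/2$ for any choice of subtrees.

*One random subtree.* Generate $\omega$ by keeping a uniform pair of children at each vertex, independently. Fix a unit vector $y$, and put $\gamma_v=(3/2)^{|v|/2}|y_v|$.

Let $R_v$ be the largest sum of $\gamma$ along a downward path of kept children below $v$. Then $R_{\rm root}$ is the maximum of $\langle x,y\rangle$ over the atoms $x$ of $X_\omega$. Define $E_v=0$ at the leaves, and elsewhere

$$E_v=\tfrac23\sum_{i\text{ child of }v}(\gamma_i^2+E_i).$$

Thus $E_{\rm root}=\|y\|^2=1$. With $\phi(\pi)=\pi+\frac38\pi^2$, we claim that

$$\tau^2\phi\big(\Pr(R_v\ge\tau)\big)\le14E_v\qquad\text{for all }\tau>0.\tag{12}$$

This is trivial at the leaves. Assume it for the three children $i$ of $v$, and let $\pi_i=\Pr(\gamma_i+R_i\ge\tau)$. If $\pi_i>0$, then $\tau\le\gamma_i+\sqrt{14E_i/\phi(\pi_i)}$. By the Cauchy–Schwarz inequality,

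$$\tau^2\le14(\gamma_i^2+E_i)\Big(\frac1{14}+\frac1{\phi(\pi_i)}\Big)\le\frac{14(\gamma_i^2+E_i)}{\pi_i+\pi_i^2/4}.$$

The second inequality holds because, for $0<\pi\le1$,

$$\frac1{\pi+\pi^2/4}-\frac1{\phi(\pi)}=\frac{1/8}{(1+\pi/4)(1+3\pi/8)}\ge\frac4{55}>\frac1{14}.$$

Summing over the children gives $\frac23\tau^2\sum_i(\pi_i+\pi_i^2/4)\le14E_v$. By independence, $\pi:=\Pr(R_v\ge\tau)=\frac23\sum_i\pi_i-\frac13\sum_{i<j}\pi_i\pi_j$. Hence

$$\tfrac23\sum_i(\pi_i+\pi_i^2/4)=\pi+\tfrac16\Big(\sum_i\pi_i\Big)^2\ge\phi(\pi),$$

which proves (12). Consequently,

$$\mathbb ER_{\rm root}\le\int_0^\infty\min(1,14/\tau^2)\,d\tau=2\sqrt{14}.$$

*Choosing the inputs.* Draw $N=15\cdot5^H$ independent subtrees, and let $F(y)$ be the average of their values $R_{\rm root}$. The function $F$ is a seminorm. For a unit vector $y$, each summand lies in $[0,L]$, where $L^2=\|X_\omega\|^2<3(3/2)^H$. Hoeffding's inequality gives

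$$\Pr\big(F(y)\ge2\sqrt{14}+\tfrac12\big)\le e^{-N/(2L^2)}<5^{-D}.$$

The unit sphere has a $\frac12$-net with at most $5^D$ points. For some choice of subtrees, $F<8$ on this net, and therefore $F<16$ on the sphere.

Every tuple of atoms then satisfies $\|\frac1N\sum_nx_n\|<16$. By (1), $M<128$, so $M_c\ge HM/256$.

Adding independent centered noise leaves the bound of Lemma 4.1 unchanged. Small noise preserves $M<128$, by (1) and Minkowski's inequality. ∎

### B.4 Proof of Theorem 4.3(ii)

We first make the potentials in (2) nonnegative, and then smooth their sum.

**Lemma B.2.** *For centered inputs and any $M'>M$, there are convex $u_n\ge0$ with $\sum_nu_n\le q$ and $J(u)\le20M'$.*

*Proof.* By (2), choose convex $f_n$ with $\sum_nf_n\le q$ and $J(f)\le M'$. Put $a_n=\overline{f_n}(0)=-\inf f_n$. Evaluation at zero gives $\sum_na_n\ge0$, and Jensen's inequality gives $\sum_na_n\le M'$. After replacing $f_n$ with $f_n+a_n$, we have

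$$f_n\ge0,\qquad\sum_nf_n\le q+M',\qquad J(f)\le M'.$$

For points $y_1,\dots,y_k$ and independent uniform signs, conditioning on $\epsilon_i=1$ gives $\mathbb Ef_n(\sum_j\epsilon_jy_j)\ge\frac12f_n(y_i)$. Therefore

$$\sum_n\max_if_n(y_i)\le\sum_i\|y_i\|^2+2M'.\tag{13}$$

Maximize $\sum_n\max_if_n(y_i)-2\sum_i\|y_i\|^2$ over nonempty finite lists of points. Lists of length at most $N$ suffice, and (13) gives coercivity, so a maximizer exists. The maximum is nonnegative, as the list $(0)$ shows. Thus $\sum_i\|y_i\|^2\le2M'$, and the numbers $b_n=\max_if_n(y_i)$ have sum at most $4M'$.

Appending a point $y$ cannot improve the list. Hence $\sum_n(f_n(y)-b_n)_+\le4q(y)$ for all $y$. The functions $u_n(y)=4\,(f_n(y/4)-b_n)_+$ then satisfy $\sum_nu_n\le q$ and $J(u)\le4(M'+4M')$. ∎

**Lemma B.3.** *Let $g_n\ge0$ be convex with $g_n(0)=0$. If $G=\sum_ng_n$ has an $L$-Lipschitz gradient, then $M_c\le L\,J(g)$.*

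*Proof.* The function $Lq-G$ is convex and nonnegative. The tuple $w_n(y)=L\,[g_n+(Lq-G)/N](y/L)$ is congruent, and $\overline{w_n}\le L\overline{g_n}$. ∎

Fix $u$ from Lemma B.2. Since $0\le u_n\le q$, we have $\overline{u_n}\ge q$. In both bounds below, we let $M'\downarrow M$ at the end.

**General inputs.** Put $\theta=N^{-1/2}$ and

$$g_n(y)=\min_z\big[\max(u_n(z),\theta q(z))+q(y-z)\big].$$

Each $g_n$ has a 1-Lipschitz gradient, and $\overline{g_n}\le\overline{u_n}+q\le2\overline{u_n}$.

Fix $y\ne0$ and let $z=y/(1+\theta)$. At most $1/\theta$ indices satisfy $u_n(z)\ge\theta q(z)$. For every other index, $g_n=\frac\theta{1+\theta}q$ near $y$. Hence $\nabla^2G\le(1/\theta+N\theta)I=2\sqrt N\,I$ almost everywhere. Lemma B.3 gives $M_c\le80\sqrt N\,M'$.

**Discrete inputs.** Define the convex function

$$\zeta(s)=\begin{cases}0,&s\le\frac12,\\ \frac12(s-\frac12)^2,&\frac12\le s\le\frac32,\\ s-1,&s\ge\frac32.\end{cases}$$

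It satisfies $s-1\le\zeta(s)\le s^2/2$. Both $\zeta'^2$ and $\zeta\zeta''$ are at most $\min(1,2\zeta)$.

Fix $n$. Let $x_i$, $i\ge1$, be the nonzero atoms of $\xi_n$, and put $c_i=\overline{u_n}(x_i)\in[q(x_i),\infty)$. With $\kappa=2\ln(m+1)>2$, define

$$h_0=q/N,\qquad h_i(y)=c_i\,\zeta\big(\langle x_i,y\rangle/c_i\big),\qquad g_n=\Big(\sum_{i\ge0}h_i^\kappa\Big)^{1/\kappa}.$$

The function $g_n$ is convex and nonnegative, and $g_n\ge\langle x_i,\cdot\rangle-c_i$. Thus $J(g)\le J(u)$. Since $h_i(y)\le\|y\|^2$, we also have

$$\|y\|^2/(2N)\le g_n(y)\le2\|y\|^2.$$

Call $i\ge1$ *active* at $y$ if $h_i(y)>0$. In that case $c_i/2<\sqrt{2c_i}\,\|y\|$, so $c_i<8\|y\|^2$.

Let $v$ be a unit vector. For almost every $y$,

$$\partial_v^2g_n\le\sum_{i\ge0}\Big(\frac{h_i}{g_n}\Big)^{\kappa-2}\,\frac{(\kappa-1)(\partial_vh_i)^2+h_i\,\partial_v^2h_i}{g_n}.$$

By Hölder's inequality, the first factors sum to at most $(m+1)^{2/\kappa}=e$. The last fraction is at most $2\kappa/N$ for $i=0$, and it vanishes for inactive $i$. For active $i$, it is at most

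$$\kappa\langle x_i,v\rangle^2\min\Big(\frac1{g_n},\frac2{c_i}\Big)\le\frac{3\kappa\langle x_i,v\rangle^2}{c_i+g_n}.$$

For each $n$ that has an active index, choose the one maximizing the last expression. Put $b_n=|\langle x_i,v\rangle|$ and $z_n=c_i+g_n(y)$. Then

$$\partial_v^2G(y)\le3e\kappa\Big(1+\sum_n\frac{b_n^2}{z_n}\Big),\tag{14}$$

where $b_n^2\le2z_n$ and $\|y\|^2/(2N)\le z_n\le10\|y\|^2$.

It remains to bound the sum. For every $\tau>0$, the Fenchel–Young inequality and $u_n\ge0$ give

$$\sum_n(\tau b_n-z_n)_+\le\sum_n\big[u_n(\tau v)+u_n(-\tau v)\big]\le\tau^2.$$

The indices with $z_n/b_n\in[\tau/4,\tau/2]$ therefore satisfy $\sum b_n\le2\tau$, and they contribute at most $8$ to $\sum b_n^2/z_n$.

The indices with $b_n^2/z_n<1/N$ contribute at most one in total. For the remaining indices,

$$(z_n/b_n)^2\in[z_n/2,\,Nz_n]\subset\big[\|y\|^2/(4N),\ 10N\|y\|^2\big].$$

This range is covered by $O(\log N)$ dyadic intervals. By (14), $\nabla^2G\le LI$ almost everywhere, with $L=O(\log m\log N)$.

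The gradient of $G$ is locally Lipschitz away from the origin. It is continuous at the origin, because $G$ is convex and $0\le G\le2N\|y\|^2$. Hence it is $L$-Lipschitz, and Lemma B.3 gives $M_c\le20LM'$. ∎
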